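\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\tS}{\widetilde{\mathcal{S}}}
\newcommand{\Rnc}{\mathcal{R}_{\mathrm{nc}}}
\newcommand{\Rsc}{\mathcal{R}_{\mathrm{sc}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\indc}[1]{\mathbf{1}_{\{#1\}}}

\title{Federated Learning under Adversarial Client Unavailability:\\ A Short Proof of the Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
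\maketitle

\begin{abstract}
In federated learning, an adversary who can silence clients can bias training without altering any message. Su, Xiang, Xu and Yang showed that if an $\epsilon$ fraction of the data is withheld adaptively in every round, the minimax error has order $\epsilon(G^2+\sigma^2)$ and is attained by variants of FedAvg and FedProx. Here the clients are $(B,G)$-dissimilar and $\sigma^2$ is the gradient noise. We give a short proof of their theorem, including the $O(1/\sqrt T)$ and $O(1/T)$ convergence speeds. A silent client is treated as one that reports its gradient with relative error one, so a single Cauchy--Schwarz inequality controls dropout and local drift together. One descent inequality then covers both algorithms, for non-convex and for strongly convex objectives. One pair of instances gives the lower bound in $G$ and $\sigma$ at once. The argument is also sharper: the original upper and lower bounds differ by a factor of $64$, whereas we find the non-convex minimax error to be exactly $\epsilon(G^2+\sigma^2)/(1-\epsilon B^2)$ whenever $\epsilon B^2<1$.
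\end{abstract}

\section{Introduction}

A federated learning server trains a model by sending it to a sample of clients and combining the updates that come back \cite{mcmahan}. Some updates never arrive. If the missing ones are chosen by an adversary who has seen the data, the remaining ones are unrepresentative, and more rounds of training do not remove the bias.

Su, Xiang, Xu and Yang \cite{SXXY} determined the size of this effect for objectives $F=\sum_i w_iF_i$ with dissimilarity parameters $(B,G)$, noise level $\sigma$ and dropout fraction $\epsilon$. We recall their model in Section~\ref{sec:model}. Write
\[
V=G^2+\sigma^2,\qquad
\Rnc=\inf\sup\limsup_{T\to\infty}\E\norm{\nabla F(\hat\theta_T)}^2,\qquad
\Rsc=\inf\sup\limsup_{T\to\infty}\E\norm{\hat\theta_T-\theta^*}^2 .
\]
The infima are over algorithms, with $\hat\theta_T$ the output at horizon $T$. The suprema are over the systems of clients and the adversaries that the model allows. In $\Rnc$ the objective is bounded below and need not be convex. In $\Rsc$ it is $\mu$-strongly convex with minimizer $\theta^*$. The main result of \cite{SXXY}, Theorem~1.1 there, places both $\Rnc$ and $\mu^2\Rsc$ in $[\epsilon V/8,\,8\epsilon V]$ when $\sqrt\epsilon B\le0.1$. Our aim is a simpler proof, and it gives the following stronger statement.

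\begin{theorem}\label{thm:main}
Let $0\le\epsilon B^2<1$.
\begin{itemize}
\item For non-convex objectives,
\[
\Rnc=\frac{\epsilon V}{1-\epsilon B^2}.
\]
\item For $\mu$-strongly convex objectives,
\[
\frac{\epsilon V}{(1-\epsilon)\mu^2}\le\Rsc\le\frac{\epsilon V}{(1-\epsilon B^2)\mu^2}.
\]
\end{itemize}
In particular, if $\sqrt\epsilon B\le 0.1$, then $\Rnc$ and $\mu^2\Rsc$ lie in $[\epsilon V,\,1.02\,\epsilon V]$.
\end{theorem}

We also recover the formal statements behind the original result, \cite[Theorems 4.3, 4.5 and 6.1]{SXXY}. Remarks~\ref{rem:printed} and~\ref{rem:lower} explain how the last two have to be read. The proof differs from that of \cite{SXXY} in three places.
\begin{itemize}
\item \emph{The bias.} The original proof bounds local drift by an induction for FedAvg and by strong convexity of the proximal problem for FedProx. It then carries the drift and the selection bias as separate error terms. We bound the drift of both methods by one self-bounding inequality (Lemma~\ref{lem:local}) and estimate the total bias in one step (Lemma~\ref{lem:bias}).
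\item \emph{The recursion.} The original proof has four recursions, one for each algorithm and function class, each with a quadratic, a linear and a constant term. We have one, with no linear term (Lemma~\ref{lem:descent}).
\item \emph{The lower bound.} The original proof uses one construction for $G$ and another for $\sigma$. We use one construction, in which heterogeneity and noise are the two parts of a single variance (Section~\ref{sec:lower}).
\end{itemize}
The only outside results used are the textbook inequalities \eqref{eq:smooth}--\eqref{eq:pl}.

\section{Related work}

\subsection{Partial client participation}
FedAvg is due to \cite{mcmahan} and FedProx to \cite{fedprox}. The adversarial model and the two variants studied here are those of \cite{SXXY}. Judging by its abstract, \cite{journal} is a journal version of that work; our comparisons and theorem numbers refer only to the arXiv text. We know of no other proof for this model. Writing a local update as an average of gradients, and absorbing a drift term into the left side of its own bound, are familiar devices; see \cite{fednova,scaffold}. The use of Cauchy--Schwarz on the dropped clients is already in \cite[Lemma 5.2]{SXXY}. We apply it to all sampled clients at once and keep the result in squared form.

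\subsection{Biased gradients and Byzantine-resilient learning}
The closest argument to our descent step is the analysis of biased SGD by Ajalloeian and Stich \cite[Lemma 2]{AS}, which is essentially the case $\Phi=F$ of Lemma~\ref{lem:descent}. They obtain a tight error floor of the form $\zeta^2/(1-m)$ for SGD with squared bias at most $m\norm{\nabla F}^2+\zeta^2$. They also point out that contraction of distances calls for $m$ of order $\mu/L$. Gaucher, Dieuleveut and Hendrikx \cite{GDH} reduce Byzantine-robust gradient descent to this setting, and our Lemma~\ref{lem:bias} is a reduction of the same kind. Ruan, Wang and Liu \cite{RWL} obtain floors of the same shape as ours for robust SGD, with lower bounds for the particular algorithms they study. Allouah et al.\ prove a lower bound for general algorithms that depends on $B$, by giving the clients different curvatures \cite{A23}, and they treat sampling and local steps in \cite{A24}. In these Byzantine results the faulty clients form a fixed set and are excluded from the objective, so the results do not apply directly here.

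Lower bounds obtained by hiding a small group of clients appear in \cite[Theorem III]{KHJ} and \cite{SXXY}. Our construction mixes the fixed and the random hidden sets of \cite{SXXY} and makes the two alternatives symmetric. The factor $\epsilon/(1-\epsilon)$, and the two-point distribution that attains it, are known from the theory of resilience in robust statistics; see \cite{SCV} and \cite[Lemma C.2 and Remark C.1]{ZJS}.

\section{System model}\label{sec:model}

There are $M$ clients, and $\norm{\cdot}$ is the Euclidean norm on $\mathbb R^d$. In round $t$, client $i$ has a new batch of $n_i$ data points, whose average loss is a random function $\ell_{i,t}:\mathbb R^d\to\mathbb R$ with mean $F_i$. The batches of round $t$ are jointly independent of the past. Independence between clients within a round is not assumed. The objective is
\[
F=\sum_{i=1}^M w_iF_i,\qquad w_i=\frac{n_i}{n_1+\dots+n_M}.
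\]

\begin{assumption}[Dissimilarity]\label{ass:BG}
For some $B\ge1$ and $G\ge0$, and all $\theta$,
\[
\sum_i w_i\norm{\nabla F_i(\theta)}^2\le B^2\norm{\nabla F(\theta)}^2+G^2 .
\]
\end{assumption}

\begin{assumption}[Smoothness and noise]\label{ass:noise}
Every $\ell_{i,t}$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz; hence so is $F$. For all $\theta$,
\[
\E\nabla\ell_{i,t}(\theta)=\nabla F_i(\theta),\qquad
\E\norm{\nabla\ell_{i,t}(\theta)-\nabla F_i(\theta)}^2\le\sigma_i^2,\qquad\text{where }\sum_i w_i\sigma_i^2=\sigma^2 .
\]
\end{assumption}
The upper bounds use these two moment conditions only at the current iterate, conditionally on the past.

\medskip
\noindent{\bf Client unavailability.}
In round $t$ the server picks a uniformly random $K$-element set $\tS_t\subseteq[M]$, independently of the past and of the current batches. Put $p=K/M$. An adversary who knows the past, all the batches and $\tS_t$ then decides which clients $\calS_t\subseteq\tS_t$ respond.

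\begin{assumption}[Dropout fraction]\label{ass:drop}
In every round, $\sum_{i\in\tS_t\setminus\calS_t}w_i\le p\epsilon$.
\end{assumption}

All three assumptions are in force throughout.

\section{Algorithms and convergence guarantees}

\noindent{\bf Algorithms.}
Fix an initial point $\theta_0$, learning rates $\eta_t>0$ and a factor $\beta\ge1$. A responding client computes $\theta_{i,t+1}$ in one of two ways.
\begin{itemize}
\item FedAvg: it takes $s$ gradient steps of size $\eta_t$ on $\ell_{i,t}$, starting at $\theta_t$.
\item FedProx: it minimizes $\ell_{i,t}(y)+\norm{y-\theta_t}^2/(2\eta_t)$ over $y$. In this case we set $s=1$.
\end{itemize}
Our learning rates satisfy $\eta_tL<1$, so the FedProx minimizer exists and is unique. The server's update is
\begin{equation}\label{eq:server}
\theta_{t+1}=\theta_t+\beta\sum_{i\in\calS_t}w_i(\theta_{i,t+1}-\theta_t).
\end{equation}
Each result below holds for both methods.

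\subsection{Non-convex functions}

Let $\Delta=F(\theta_0)-\inf F$ be finite. As in \cite{GL}, the output is $\theta_R$, where $R\in\{0,\dots,T\}$ is drawn independently with $\mathbb P[R=t]$ proportional to $\eta_t$.

\begin{theorem}\label{thm:nc}
Let $q>0$. Suppose that $s\eta_tL\le1/10$ and $B^2(\epsilon+2\beta sL\eta_t)\le1-q$ for all $t\le T$. Then
\[
q\,\E\norm{\nabla F(\theta_R)}^2\le\frac{2\Delta}{\beta ps\sum_{t=0}^T\eta_t}
+\left(\epsilon+2\beta sL\,\frac{\sum_{t=0}^T\eta_t^2}{\sum_{t=0}^T\eta_t}\right)V .
\]
\end{theorem}

The hypotheses of \cite[Theorem 4.3]{SXXY} include $\sqrt\epsilon B\le0.1$ and $\eta_t\le1/(10\beta sLB^2)$, which allow $q=3/4$. Since $2/q\le3$, $1/q\le4$ and $V\le(G+\sigma)^2$, that theorem follows, with universal constant $c=8/3$. For example, if $\Delta,V>0$, substituting the constant rate
$\eta_t=\frac1{\beta s}\min\big\{\frac1{10LB^2},\sqrt{\frac{\Delta}{pLV(T+1)}}\big\}$ gives
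\[
\E\norm{\nabla F(\theta_R)}^2\le\frac{27\Delta LB^2}{pT}+6\sqrt{\frac{\Delta LV}{pT}}+\frac43\,\epsilon V .
\]

\begin{corollary}\label{cor:upper}
If $\epsilon B^2<1$, then $\mu^2\Rsc\le\Rnc\le\epsilon V/(1-\epsilon B^2)$.
\end{corollary}

\begin{proof}
Run FedAvg with $s=1$ and $\eta_t=(T+1)^{-1/2}$. This uses only noisy gradients, and no knowledge of $\epsilon,B,G,\sigma$ or $L$. Any $q\in(0,1-\epsilon B^2)$ is admissible for large $T$, so the limit superior of $\E\norm{\nabla F(\theta_R)}^2$ is at most $\epsilon V/q$. Let $q\uparrow1-\epsilon B^2$. The first inequality holds because $\mu\norm{\theta-\theta^*}\le\norm{\nabla F(\theta)}$ for $\mu$-strongly convex $F$.
\end{proof}

\subsection{Strongly convex functions}

Here only $F$ has to be strongly convex; the $F_i$ may be non-convex.

\begin{theorem}\label{thm:sc}
Let $F$ be $\mu$-strongly convex, let $\lambda\in\{\mu,L\}$, and take $\eta_t=\alpha/(t+\gamma)$ with $\alpha,\gamma>0$. Suppose that
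\[
\epsilon B^2\le\frac{\lambda}{20L},\qquad A:=\alpha\beta ps\mu\ge2,\qquad \frac\alpha\gamma\le\frac{\lambda}{10\beta sL^2B^2}.
\]
Then for all $t\ge0$,
\[
\E\norm{\theta_t-\theta^*}^2\le\frac{4\epsilon V}{3\mu^2}
+\frac\lambda\mu\left[\Big(1+\frac t\gamma\Big)^{-3A/4}\norm{\theta_0-\theta^*}^2+\frac{8AV}{p\mu^2(t+\gamma)}\right].
\]
\end{theorem}

The case $\lambda=\mu$ gives \cite[Theorem 4.5]{SXXY}, which makes the stronger assumption $\sqrt\epsilon B<0.1\mu/L$ and has the exponent $1.1$ in place of $3A/4\ge1.5$. The case $\lambda=L$ shows that the last iterate converges at speed $O(1/t)$ on the whole range $\sqrt\epsilon B\le0.1$, whatever the condition number.

\begin{remark}\label{rem:printed}
We take \cite[Theorem 4.5]{SXXY} in the form established in the appendix of that paper, where the bound on $\alpha/\gamma$ has $s$ in the denominator and the coefficient of $1/(t+\gamma)$ grows linearly with $A$. The displayed statement there omits both features, but both are necessary. Consider one client, with $d=B=\mu=L=1$ and $\epsilon=G=0$. For the loss $\theta^2/2$ with $\beta=3$, $\alpha=1$ and $\gamma=60$, we get $\theta_1=(3(59/60)^s-2)\theta_0$, so the error increases when $s$ is large. For the loss $\theta^2/2\pm\theta$ with a random sign, and with $s=\beta=1$, $\theta_0=0$ and $\gamma=20\alpha$, we get $\theta_1^2=1/400$. This is at most $c/(1+\gamma)$ only if $c\ge\alpha/20$.
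\end{remark}

\section{Proofs of the convergence guarantees}

\subsection{Key idea}

Fix a round $t$, and let $\E_t$ denote expectation given everything before it. For $i\in\tS_t$ put
\[
g_i=\nabla\ell_{i,t}(\theta_t),\qquad
v_i=\begin{cases}(\theta_t-\theta_{i,t+1})/(s\eta_t),& i\in\calS_t,\\ 0,& i\notin\calS_t.\end{cases}
\]
Then \eqref{eq:server} becomes a sum over the \emph{sampled} set, which the adversary does not control:
\[
\theta_{t+1}=\theta_t-h_tX_t,\qquad h_t=\beta ps\eta_t,\qquad X_t=\frac1p\sum_{i\in\tS_t}w_iv_i .
\]
We regard $v_i$ as an approximation of $g_i$. Its relative error is one for a silent client and small for a responding client. Only the mean square of these relative errors will matter.

\subsection{Objective inconsistency}

Assume $s\eta_tL<1$ and put $\delta=s\eta_tL/(1-s\eta_tL)$.

\begin{lemma}\label{lem:local}
For both methods, $\norm{v_i-g_i}\le\delta\norm{g_i}$ for every $i\in\calS_t$.
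\end{lemma}

\begin{proof}
For FedAvg, let $y_1,\dots,y_s$ be the points at which the client evaluates its gradient. For FedProx, let $y_1=\theta_{i,t+1}$, which satisfies $\theta_t-y_1=\eta_t\nabla\ell_{i,t}(y_1)$. In both cases $v_i$ is the average of the $s$ gradients $\nabla\ell_{i,t}(y_j)$, and each $\theta_t-y_j$ is $\eta_t$ times a sum of at most $s$ of them. Hence $D=\max_j\norm{\nabla\ell_{i,t}(y_j)-g_i}$ satisfies
\[
D\le L\max_j\norm{y_j-\theta_t}\le s\eta_tL\,(\norm{g_i}+D).
\]
Therefore $\norm{v_i-g_i}\le D\le\delta\norm{g_i}$.
\end{proof}

\subsection{Total bias}

\begin{lemma}\label{lem:bias}
With $Q=B^2\norm{\nabla F(\theta_t)}^2+V$,
\[
\norm{\E_tX_t-\nabla F(\theta_t)}^2\le(\epsilon+\delta^2)\,Q,\qquad
\E_t\norm{X_t}^2\le\frac{(1+\delta)^2}{p}\,Q .
\]
\end{lemma}

\begin{proof}
For random quantities $a_i$, which may depend on the adversary's choice, write
\[
\Av[a]=\frac1p\,\E_t\sum_{i\in\tS_t}w_ia_i .
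\]
This functional is linear and positive with $\Av[1]=1$, so it is an expectation. Since $\tS_t$ is independent of the batches, Assumptions~\ref{ass:BG} and~\ref{ass:noise} give
\[
\Av[g]=\nabla F(\theta_t),\qquad
\Av[\norm g^2]\le\sum_iw_i\big(\norm{\nabla F_i(\theta_t)}^2+\sigma_i^2\big)\le Q .
\]
Let $e_i=\delta$ if client $i$ responds and $e_i=1$ otherwise. Then $\norm{v_i-g_i}\le e_i\norm{g_i}$ by Lemma~\ref{lem:local}, and $\Av[e^2]\le\epsilon+\delta^2$ by Assumption~\ref{ass:drop}. By Cauchy--Schwarz,
\[
\norm{\E_tX_t-\nabla F(\theta_t)}^2=\norm{\Av[v-g]}^2\le\Av[e^2]\,\Av[\norm g^2]\le(\epsilon+\delta^2)Q .
\]
The weights in $X_t$ satisfy $\sum_{i\in\tS_t}w_i\le1$, so convexity gives $\E_t\norm{X_t}^2\le\Av[\norm v^2]/p$. The second bound follows from $\norm{v_i}\le(1+\delta)\norm{g_i}$.
\end{proof}

Since $\nabla F$ grows at most linearly, the second bound shows by induction that $\E\norm{\theta_t}^2<\infty$. All expectations below are therefore finite.

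\subsection{Combining the estimates}

We use the following standard facts \cite[Sections 1.2 and 2.1]{Nesterov}. If $\Phi$ is $\lambda$-smooth, then
\begin{equation}\label{eq:smooth}
\Phi(y)\le\Phi(x)+\ip{\nabla\Phi(x)}{y-x}+\tfrac\lambda2\norm{y-x}^2 .
\end{equation}
If $F$ is $L$-smooth and $\mu$-strongly convex, then $\mu\le L$ and
\begin{gather}
\max\big\{\mu\norm{\theta-\theta^*}^2,\ \norm{\nabla F(\theta)}^2/L\big\}\le\ip{\nabla F(\theta)}{\theta-\theta^*},\label{eq:coercive}\\
\mu^2\norm{\theta-\theta^*}^2\le2\mu\big(F(\theta)-F(\theta^*)\big)\le\norm{\nabla F(\theta)}^2 .\label{eq:pl}
\end{gather}
Progress is measured by one of two potentials:
\[
\Phi=F-\inf F\ \text{ with }\lambda=L,\qquad\text{or}\qquad
\Phi(\theta)=\tfrac\mu2\norm{\theta-\theta^*}^2\ \text{ with }\lambda=\mu .
\]
The second is used only when $F$ is strongly convex. Each is $\lambda$-smooth and satisfies
\begin{equation}\label{eq:potential}
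\norm{\nabla\Phi}^2\le\ip{\nabla\Phi}{\nabla F},\qquad
\norm{\nabla F}^2\le\frac L\lambda\ip{\nabla\Phi}{\nabla F}.
\end{equation}
This is trivial for the first potential, and it is \eqref{eq:coercive} for the second.

\begin{lemma}\label{lem:descent}
Put $\epsilon_t=\epsilon+2\lambda\beta s\eta_t$. If $s\eta_tL\le\lambda/(10L)$ and $(L/\lambda)B^2\epsilon_t\le1-q$ with $q>0$, then
\begin{equation}\label{eq:descent}
\E_t\Phi(\theta_{t+1})\le\Phi(\theta_t)-\frac{h_t}2\Big(q\norm{\nabla\Phi(\theta_t)}^2-\epsilon_tV\Big).
\end{equation}
\end{lemma}

\begin{proof}
Evaluate all gradients at $\theta_t$ and put $P=\ip{\nabla\Phi}{\nabla F}$. Since $\norm{\nabla\Phi}^2\le P$,
\[
2\ip{\nabla\Phi}{\E_tX_t}\ge2P-\norm{\nabla\Phi}^2-\norm{\E_tX_t-\nabla F}^2\ge P-\norm{\E_tX_t-\nabla F}^2 .
\]
So \eqref{eq:smooth} and Lemma~\ref{lem:bias} give
\[
\E_t\Phi(\theta_{t+1})\le\Phi(\theta_t)-\frac{h_t}2\Big(P-\big[\epsilon+\delta^2+\lambda\beta s\eta_t(1+\delta)^2\big]Q\Big).
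\]
We have $1+\delta\le10/9$ and $\delta^2=(1+\delta)^2(s\eta_tL)^2\le(1+\delta)^2\lambda\beta s\eta_t/10$. As $1.1\cdot(10/9)^2<2$, the square bracket is at most $\epsilon_t$. Finally, by \eqref{eq:potential},
\[
P-\epsilon_tQ\ge\big(1-(L/\lambda)B^2\epsilon_t\big)P-\epsilon_tV\ge q\norm{\nabla\Phi}^2-\epsilon_tV .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Take $\Phi=F-\inf F$ and $\lambda=L$. Taking expectations in \eqref{eq:descent} and summing over $t\le T$ gives
\[
q\sum_th_t\,\E\norm{\nabla F(\theta_t)}^2\le2\Delta+V\sum_th_t\epsilon_t .
\]
Divide by $\sum_th_t=\beta ps\sum_t\eta_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Take the potential corresponding to $\lambda$. Lemma~\ref{lem:descent} applies with $q=3/4$, because $s\eta_tL\le\lambda/(10L)$ and $(L/\lambda)B^2\epsilon_t\le\frac1{20}+\frac15$. By \eqref{eq:smooth} and \eqref{eq:pl}, both potentials satisfy
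\begin{equation}\label{eq:sandwich}
\norm{\nabla\Phi}^2\ge2\mu\Phi,\qquad \mu\norm{\theta-\theta^*}^2\le2\Phi(\theta)\le\lambda\norm{\theta-\theta^*}^2 .
\end{equation}
Put $x_t=2\,\E\Phi(\theta_t)/\mu$, $n=t+\gamma$ and $\rho=3A/4\ge3/2$, and note that $\mu h_t=A/n\le1/10$. Then \eqref{eq:descent} gives
\[
x_{t+1}\le\Big(1-\frac\rho n\Big)x_t+\frac\rho n\Big(a+\frac b{3n}\Big),
\qquad a=\frac{4\epsilon V}{3\mu^2},\quad b=\frac{8\lambda AV}{p\mu^3}.
\]
We solve this recursion by the classical comparison argument of Chung \cite{Chung}. If $x_t$ is replaced by $\bar x_t=a+b/n$, the right side becomes
\[
a+\frac bn-\frac{2\rho}3\cdot\frac b{n^2}\le a+\frac bn-\frac b{n^2}\le a+\frac b{n+1}=\bar x_{t+1}.
\]
Thus $x_{t+1}-\bar x_{t+1}\le(1-\rho/n)(x_t-\bar x_t)$, where $1-\rho/n>0$. Iterating, and using $\sum_{k<t}(k+\gamma)^{-1}\ge\log(1+t/\gamma)$, we obtain
\[
x_t\le\bar x_t+x_0\prod_{k=0}^{t-1}\Big(1-\frac\rho{k+\gamma}\Big)\le a+\frac b{t+\gamma}+\Big(1+\frac t\gamma\Big)^{-\rho}x_0 .
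\]
By \eqref{eq:sandwich}, $\E\norm{\theta_t-\theta^*}^2\le x_t$ and $x_0\le(\lambda/\mu)\norm{\theta_0-\theta^*}^2$.
\end{proof}

\section{Minimax lower bounds}\label{sec:lower}

The setting is that of \cite[Theorem 6.1]{SXXY}: every client is sampled and the weights are equal. We take $n_i=1$. The algorithm may be randomized, and it is shown the sets $\calS_t$ and the entire functions $\ell_{i,t}$ for $i\in\calS_t$. An \emph{instance} consists of losses and an adversary satisfying Assumptions~\ref{ass:BG}--\ref{ass:drop}.

\begin{theorem}\label{thm:lower}
Let $K=M$ and $\epsilon=m/M$ for an integer $m$ with $0<m<M$. Fix $B\ge1$, $G,\sigma\ge0$ and $0<\mu\le L$.
\begin{itemize}
\item[(a)] There are two instances, with every $\ell_{i,t}$ being $\mu$-strongly convex, such that the output $\hat\theta$ of any algorithm at any horizon $T\le\infty$ satisfies, on at least one of them,
\[
\E\norm{\nabla F(\hat\theta)}^2=\mu^2\,\E\norm{\hat\theta-\theta^*}^2\ge\frac{\epsilon V}{1-\epsilon}.
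\]
\item[(b)] If $\epsilon B^2<1$, then for each $k\ge2$ there are $k$ instances, with $F$ bounded below, such that any such output satisfies, on at least one of them,
\[
\E\norm{\nabla F(\hat\theta)}^2\ge\Big(1-\frac1k\Big)\frac{\epsilon V}{1-\epsilon B^2}.
\]
\end{itemize}
\end{theorem}

Part (a) is the lower bound of \cite{SXXY}, improved by a factor of $8$. Part (b) is needed only for the exact value of $\Rnc$.

\subsection{Proof and comparison of lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $V>0$. Fix $\nu\in[0,1]$ and draw sets $H_t$ independently across rounds: with probability $\nu$ let $H_t=[m]$, and otherwise let $H_t$ be a uniformly random $m$-element subset of $[M]$. Given functions $f$ and $\psi$ with $\norm{\nabla\psi}\le c$, set
\[
\ell_{i,t}=f+\indc{i\in H_t}\,\psi/\epsilon,\qquad \calS_t=[M]\setminus H_t .
\]
Assumption~\ref{ass:drop} holds and $F=f+\psi$. Every responding client shows the function $f$, so \emph{the law of $\hat\theta$ does not depend on $\psi$}.

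The probabilities $\pi_i=\mathbb P[i\in H_t]=\epsilon+\nu(\indc{i\le m}-\epsilon)$ have average $\epsilon$, and they split the variance $\epsilon(1-\epsilon)$ into two parts:
\[
\frac1M\sum_i(\pi_i-\epsilon)^2=\nu^2\epsilon(1-\epsilon),\qquad
\frac1M\sum_i\pi_i(1-\pi_i)=(1-\nu^2)\epsilon(1-\epsilon).
\]
Now $F_i=F+(\pi_i-\epsilon)\psi/\epsilon$, and the variance of $\nabla\ell_{i,t}$ is at most $\sigma_i^2:=\pi_i(1-\pi_i)c^2/\epsilon^2$. Hence
\begin{equation}\label{eq:split}
\frac1M\sum_i\norm{\nabla F_i}^2=\norm{\nabla F}^2+\nu^2\,\frac{1-\epsilon}\epsilon\,\norm{\nabla\psi}^2,\qquad
\frac1M\sum_i\sigma_i^2=(1-\nu^2)\,\frac{1-\epsilon}\epsilon\,c^2 .
\end{equation}
Fix a unit vector $u\in\mathbb R^d$.

(a) Take
\[
f(\theta)=\tfrac\mu2\norm\theta^2,\qquad \psi(\theta)=\pm c\ip u\theta,\qquad c^2=\frac{\epsilon V}{1-\epsilon},\qquad \nu^2=\frac{G^2}V .
\]
The two quantities in \eqref{eq:split} equal $\norm{\nabla F}^2+G^2$ and $\sigma^2$, so both signs give instances. We have $\nabla F(\hat\theta)=\mu(\hat\theta-\theta^*)=\mu\hat\theta\pm cu$. The average of $\norm{\mu\hat\theta\pm cu}^2$ over the two signs is $\mu^2\norm{\hat\theta}^2+c^2\ge c^2$. Taking expectations proves (a).

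(b) Take $f=0$, so that $F=\psi$, and take $c^2=\epsilon V/(1-\epsilon B^2)$. Then
\[
\frac{1-\epsilon}\epsilon\,c^2=\big[(B^2-1)c^2+G^2\big]+\sigma^2 .
\]
Let $\nu^2$ be the share of the square bracket in this sum. The second quantity in \eqref{eq:split} is then $\sigma^2$, and the first is $(B^2+G^2/c^2)\norm{\nabla F}^2\le B^2\norm{\nabla F}^2+G^2$. So every $\epsilon L$-smooth $\psi$ with $\norm{\nabla\psi}\le c$ gives an instance. For $j=1,\dots,k$, let $\psi_j$ be a Huber function with
\[
\nabla\psi_j(\theta)=\max\big\{-c,\ \min\{c,\ \epsilon L\ip u\theta-2jc\}\big\}\,u .
\]
It is $\epsilon L$-smooth and bounded below, and $\norm{\nabla\psi_j}=c$ outside the slab $|\epsilon L\ip u\theta-2jc|<c$. These slabs are disjoint, so the average of $\norm{\nabla\psi_j(\hat\theta)}^2$ over $j$ is at least $(1-1/k)c^2$. Taking expectations proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
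Corollary~\ref{cor:upper} gives the upper bounds. The lower bounds are trivial for $\epsilon=0$. Otherwise apply Theorem~\ref{thm:lower} with the dropout fraction $\lfloor\epsilon M\rfloor/M\le\epsilon$, for large $M$. Its finite lists of instances do not depend on $T$, so for each algorithm one instance from each list satisfies the bound for infinitely many $T$. Let $M$ and $k$ tend to infinity.
\end{proof}

\begin{remark}[Scope of the lower bound]\label{rem:lower}
The constructions of \cite{SXXY} also take $\epsilon M$ to be an integer, and the one for $\sigma$ also makes the clients dependent within a round. Neither their theorem nor ours gives a lower bound for a prescribed $K<M$. Some condition relating $\epsilon$ and $M$ is unavoidable, since no client can be dropped when $\epsilon M<1$.

For any fixed $M$ and $1/M\le\epsilon\le1-1/M$, the integer $m=\lfloor\epsilon M\rfloor$ satisfies $m\ge\epsilon M/2$ and $M-m\le2(1-\epsilon)M$. Part (a) therefore still gives $\epsilon V/(4(1-\epsilon))$. If every client is also required to have variance at most $\sigma^2$, replace the smaller of $G$ and $\sigma$ by zero. Then $\nu\in\{0,1\}$, all the $\sigma_i$ coincide, and the bound is at least $\epsilon V/(8(1-\epsilon))$, the value stated in \cite{SXXY}.
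\end{remark}

\begin{remark}[The role of $B$]
The condition $\epsilon B^2<1$ marks the breakdown point for non-convex objectives. Suppose that $\epsilon=m/M\in(0,1)$ and $\epsilon B^2\ge1$, and take $f=0$ and $\nu=1$. There is no noise, and the first quantity in \eqref{eq:split} is $\norm{\nabla F}^2/\epsilon\le B^2\norm{\nabla F}^2$ for every $c$. The Huber functions with $c\to\infty$ show that the minimax error is infinite, even when $G=\sigma=0$.
\end{remark}

\end{document}
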